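# How Fast Can a Station Learn Its Fair Share? Optimal Rates for Passive Estimation in a Model of IEEE 802.11

Claude

*Autonomous unpublished manuscript*

*Abstract*— A station in an IEEE 802.11 network can try to infer its fair bandwidth share from the time-stamps of its own packets. Bredel and Fidler do so by filtering the departure gaps of packet bursts. We determine how far any such method can be improved in their collision-free model, with exponential countdowns of mean $\mu\le1$ packet times. At most $m$ contenders send Poisson traffic with load at most $u<1$. The station's own traffic obeys a token bucket with rate below $(1-u)/(1+\mu)$, which keeps it below its share. For every fixed bucket size of at least three packets, the minimax error after time $T$ is of order $T^{-1/(2J)}$, where $J=\max\{1,\min\{m,\lfloor u/(1-u)-\mu\rfloor\}\}$. The rate thus drops from $T^{-1/2}$ to $T^{-1/4}$, $T^{-1/6}$, and so on at explicit loads. The lower bound covers adaptive probing. It is matched by a passive estimator that reads three time-stamps per burst. If $J\ge2$, the rate $T^{-1/2}$ is attainable exactly when the bucket size grows linearly in $T$.

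## I. INTRODUCTION

The Distributed Coordination Function (DCF) of IEEE 802.11 gives backlogged stations equal chances to transmit. A greedy station therefore obtains a max-min fair share of the channel. Rate-adaptive applications would like to know this share without saturating the medium.

Bredel and Fidler [1] propose to read it from the bursts that an application sends anyway. They show that the averaged departure gap of a burst of about $l$ packets has noise of order $l^{-1/2}$, and they smooth successive samples with a Kalman filter. The noise model is derived for greedy contenders, in which case $n$ bursts yield an error of order $(ln)^{-1/2}$. Contenders that are not greedy raise a different problem. The station must predict which of them would be throttled if it became greedy, yet it cannot tell them apart.

In this paper we quantify this problem for Poisson contenders in the access model of [1]. First, we prove a lower bound for all estimators and all adaptive sending strategies that obey a token bucket of size $l$ with a rate below the share. If $j\ge2$ contenders may send close to the fair share, the worst-case error after time $T$ is at least of order $l^{-1/2}(T/l)^{-1/(2j)}$. Repeating a measurement $n$ times thus gains at most a factor $n^{1/(2j)}$. Second, we construct a passive estimator that attains this rate for fixed $l\ge3$. Finally, we show that a single long burst attains the bound when $l$ is of order $T$. The load limits $j$, so the optimal exponent is a step function of the load.

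Sect. II gives the model and related work. Sect. III states the main result and analyzes long bursts. Sect. IV proves the lower bound, Sect. V develops the passive estimator, and Sect. VI concludes.

## II. BACKGROUND AND RELATED WORK

### A. Access Model

We use the model behind the DCF clock [1, Lemma 1] with equal packet sizes. The time unit is the duration of one transmission, including constant overhead. Countdowns are exponential with mean $\mu\in(0,1]$, and there are no collisions. We write $\lambda=1/\mu$.

By memorylessness the model has the following description. Each station has an independent Poisson clock of rate $\lambda$ that runs only while the medium is idle. If the clock ticks and a packet is waiting, the station transmits for one time unit. Otherwise the tick is lost. Buffers are unbounded, first-in first-out (FIFO), and initially empty.

Station $0$ is tagged. The contenders $1,\dots,m$ receive independent Poisson traffic with unknown rates $\rho_i\ge0$. Zero rates are allowed, so $m$ is only an upper bound on their number. The *fair share* $f=f(\rho)$ is the solution of

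$$(1+\mu)f+\sum_{i=1}^m\min(\rho_i,f)=1. \tag{1}$$

This is [1, Eq. (2)] with the countdown time included. Th. 2 confirms that $f$ is the throughput of a greedy tagged station.

### B. Related Work on Bandwidth Estimation

Measurements show that probing tools in wireless LANs tend to report the fair share [2]. Short packet trains are known to be biased, both in FIFO queues [3] and under the DCF [4]. In the network calculus, passive measurements give a lower service curve whose quality depends on the traffic carried [5], and constant-rate trains estimate random service [6]. Statistical inversion of queueing models is studied in [7] and, for passively observed Jackson networks, in [8]. We are not aware of a previous lower bound for all estimators of the fair share, or of a consistent estimator that uses bounded bursts.

Exponents of the form $1/(2j)$ occur elsewhere in statistics. The closest result is that of Hundrieser, Manole, Litskevich, and Munk [9], who locate $j$ equally weighted point sources from a blurred Poisson image. We borrow moment matching from the theory of mixtures [9], [10], the expansion of a group-averaged likelihood from multi-reference alignment [11], and moment comparison by interpolation from [12]. These works assume independent observations with an explicit law. Here the data are one adaptively controlled path of coupled queues. Our task is to find the symmetrization hidden in these queues, together with its time scale, and to extract the moments without knowing the backlog distribution.

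## III. THE COST OF ESTIMATING THE FAIR SHARE

### A. Main Result

We define the load and the class of admissible rates by

$$U(\rho)=\sum_i\rho_i+\mu\max_i\rho_i,\qquad \Omega_u=\{\rho\ge0:U(\rho)\le u\},$$

where $0<u<1$. The load counts the contenders' transmission time and the countdown time of the busiest one. Throughout we fix a rate

$$0<r<\frac{1-u}{1+\mu}. \tag{2}$$

By (1), $r<f(\rho)$ on $\Omega_u$. We also fix a violation probability $\varepsilon\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C$ depend only on $m,\mu,u,r,\varepsilon$. They may change from line to line.

**Definition 1 (Minimax error)** Let $l$ be a positive integer. The tagged source is *$(l,r)$-regulated* if at most $l+r(t-s)$ of its packets arrive in any interval $[s,t]$. Arrivals may depend on private randomness and on the source's past departure times. A *method* is such a source together with an estimate $\hat f$ computed from its arrival and departure times up to $T$. For $\Omega\subseteq\Omega_u$, let $e(T,l,\Omega)$ be the infimum of all $x$ for which some method satisfies

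$$\mathsf P_\rho\big[|\hat f-f(\rho)|>x\big]\le\varepsilon\quad\text{for all }\rho\in\Omega .$$

**Theorem 1 (Minimax rate)** *Assume the model of Sect. II-A and (2), and let*

$$J=\max\Big\{1,\ \min\Big\{m,\ \Big\lfloor\frac{u}{1-u}-\mu\Big\rfloor\Big\}\Big\}.$$

*For $3\le l\le T$,*

$$\frac{c}{\sqrt l}\Big(\frac lT\Big)^{\frac1{2J}}\le e(T,l,\Omega_u)\le C\min\Big\{T^{-\frac1{2J}},\ l^{-\frac12}\Big\}.$$

The lower bound is Th. 3. The two upper bounds follow from Th. 2 and Th. 4. Writing the lower bound as $cT^{-1/2}(T/l)^{(J-1)/(2J)}$ gives the next statement.

**Corollary 1 (Sharp regimes)** *Assume Th. 1. For fixed $l$ the minimax error is $\Theta(T^{-1/(2J)})$. If $J\ge2$, it is $O(T^{-1/2})$ if and only if $l$ is of order $T$.*

As an example, a transmission in the IEEE 802.11g setting of [1] lasts about 0.32 ms. A mean countdown of 7.5 slots of 9 µs gives $\mu\approx0.2$. Tab. I shows the resulting rates. With three contenders, as in the testbed of [1], the rate falls to $T^{-1/6}$.

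TABLE I: MINIMAX RATES FOR $\mu=0.2$, FIXED $l\ge3$, AND $m\ge5$

| load bound $u$ from | 0 | 0.688 | 0.762 | 0.808 | 0.839 |
|---|---|---|---|---|---|
| order of the error | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/6}$ | $T^{-1/8}$ | $T^{-1/10}$ |

To explain $J$, call contender $i$ *critical* if $\rho_i=f(\rho)$.

**Lemma 1 (Critical contenders)** *No $\rho\in\Omega_u$ has more than $J$ critical contenders. If $J\ge2$, the vector $\rho^\circ$ with $J$ entries $1/(J+1+\mu)$ and all other entries zero lies in $\Omega_u$ and has $J$ critical contenders.*

*Proof:* Suppose $j\ge1$ contenders are critical. Then (1) gives $f\le1/(j+1+\mu)$ and

$$u\ge\sum_i\min(\rho_i,f)+\mu f=1-f\ge\frac{j+\mu}{j+1+\mu}.$$

This means $j\le u/(1-u)-\mu$. Conversely, $f(\rho^\circ)=1/(J+1+\mu)$ and $U(\rho^\circ)=(J+\mu)/(J+1+\mu)\le u$. ■

### B. A Single Long Burst

**Theorem 2 (Long burst)** *Let $\rho\in\Omega_u$ and let $l$ tagged packets arrive at time $0$. If $D$ of them depart by time $l$, then $\mathsf E|D/l-f|\le Cl^{-1/2}$.*

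*Proof:* Let $V(t)$ be $\lambda$ times the idle time in $[0,t]$. Write the tick counts as $Z_i(V(t))$ with unit-rate Poisson processes $Z_i$, and let $A_i$ count the arrivals of contender $i$. By Doob's inequality,

$$\Xi=1+\max_{i\ge1}\sup_{t\le l}|A_i(t)-\rho_it|+\max_{i\ge0}\sup_{v\le\lambda l}|Z_i(v)-v|$$

has mean at most $C\sqrt l$.

The burst cannot be completed before time $l$. Hence the tagged station starts $Z_0(V(t))$ transmissions by any time $t\le l$. Contender $i$ starts $\inf_{s\le t}\{A_i(s)+Z_i(V(t))-Z_i(V(s))\}$ transmissions. Adding idle and busy times gives

$$t=(1+\mu)V(t)+\sum_{i=1}^m\inf_{s\le t}\{\rho_is+V(t)-V(s)\}+O(\Xi).$$

Let $t$ maximize $V(t)-ft$ on $[0,l]$. Then $V(t)-V(s)\ge f(t-s)$ for $s\le t$, so the $i$-th infimum is at least $\min(\rho_i,f)t$. From (1) we obtain $V(t)-ft\le C\Xi$. At a minimizer the inequalities reverse and give $V(t)-ft\ge-C\Xi$. Thus $|D-fl|\le C\Xi$. ■

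Markov's inequality now gives the bound $Cl^{-1/2}$ in Th. 1.

### C. Backlog under Regulated Traffic

Let $W(t)$ be the number of packets waiting at all stations plus the residual time of the current transmission. Paths are right-continuous. We write $\mathcal F_t$ for the complete history, including the source's private randomness. An instant is *clean* if no contender has a waiting packet and $W\le c_1l$.

**Lemma 2 (Clean instants)** *There is a constant $c_1\ge1$ such that the following holds for every $\rho\in\Omega_u$ and every $(l,r)$-regulated source.*

*(a) $\mathsf E[W(t)]\le Cl$ for all $t$.*

*(b) Let $\tau$ be a clean stopping time, and let $\tau+S$ be the first clean instant at or after $\tau+l$. Then $\mathsf E[e^{cS/l}\mid\mathcal F_\tau]\le C$, whatever the rates were before $\tau$.*

The proof is a drift argument and is given in the appendix.

## IV. A LOWER BOUND FOR ALL METHODS

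At a clean instant the contenders could exchange their rates without the tagged station noticing. Evidence about an individual contender therefore cannot accumulate for much longer than time $l$. Only symmetric functions of the rates can be learned over longer periods.

### A. Information in the Time-Stamps

Fix $\rho^*\in\Omega_u$ whose first $j$ entries equal some $\varrho>0$. For $\theta\in\mathbb R^j$, let $\rho(\theta)$ be the vector in which these entries are replaced by $\varrho(1+\theta_i)$. We write $p_k(x)=\sum_ix_i^k$ for the power sums.

**Lemma 3 (Divergence)** *Let $x,x'\in[-1,1]^j$ satisfy $p_k(x)=p_k(x')$ for $1\le k<j$. Let $l\le T$ and $0<\alpha\le c/\sqrt l$, and suppose $\rho(\alpha x),\rho(\alpha x')\in\Omega_u$. For every $(l,r)$-regulated source, the laws of the time-stamps up to $T$ under these two rate vectors have Kullback-Leibler distance at most $C(T/l)(\alpha\sqrt l)^{2j}$.*

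*Proof:* Let $\tau_0=0$, which is clean. Let $\tau_{b+1}$ be the first clean instant at or after $\tau_b+l$. We call the intervals between these times blocks. The first $\lceil T/l\rceil$ blocks cover $[0,T]$.

Consider an auxiliary system in which, at each $\tau_b$, the first $j$ rates of $\rho(\theta)$ are assigned to contenders $1,\dots,j$ by a fresh uniform permutation. No contender has a waiting packet at $\tau_b$, and their arrivals and clocks are memoryless. The dynamics and the definition of $\tau_{b+1}$ are symmetric in the contenders. Hence the conditional law of a block, with the contenders' labels erased, is the same for every permutation. It depends on the past only through the unlabeled past. By induction, the time-stamps have the same law in the auxiliary and the original system.

Now fix a block. All expectations and norms below refer to the rates $\rho^*$ and are conditional on the history at the start of the block. Let the block have length $S$ and contain $A_i$ arrivals at contender $i$. Its likelihood ratio for the rates $\rho(\theta)$ is

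$$L(\theta)=\prod_{i\le j}(1+\theta_i)^{A_i}e^{-\varrho\theta_iS}.$$

Here we use that $S$ is finite under both laws, by Lemma 2. In the auxiliary system, with the permutation hidden, the ratio is the average $\bar L(\theta)$ of $L$ over all permutations of $\theta$.

Next we bound moments. Let $\theta$ be complex with $\|\theta\|_\infty\le1/2$, and let $q\in\{4,-2\}$. Define the real vector $\theta'$ by $1+\theta_i'=|1+\theta_i|^{2q}$. Then $\theta_i'-2q\operatorname{Re}\theta_i=O(|\theta_i|^2)$, so

$$|L(\theta)|^{2q}\le L(\theta')\,e^{C\|\theta\|_\infty^2S}.$$

The variable $L(\theta')$ is a stopped nonnegative martingale and has mean at most one. The Cauchy-Schwarz inequality and Lemma 2(b) give

$$\mathsf E|L(\theta)|^q\le\big(\mathsf E\,e^{C\|\theta\|_\infty^2S}\big)^{1/2}\le C$$

for $\|\theta\|_\infty\le\alpha_0:=c/\sqrt l$. By convexity, $\|\bar L(\theta)\|_4\le C$ on this polydisc, and $\|1/\bar L(\theta)\|_2\le C$ at its real points.

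Consider the random entire function $G(z)=\bar L(zx)-\bar L(zx')$. The coefficient of $z^d$ in $\bar L(zx)$ is a symmetric polynomial of degree $d$ in $x$. It is therefore a polynomial in $p_1(x),\dots,p_d(x)$. Consequently $G$ has a zero of order at least $j$ at the origin. For $\alpha\le\alpha_0/2$, Cauchy's formula reads

$$G(\alpha)=\frac{\alpha^j}{2\pi\mathrm i}\oint_{|z|=\alpha_0}\frac{G(z)}{z^j(z-\alpha)}\,dz .$$

Minkowski's inequality yields $\|G(\alpha)\|_4\le C(\alpha/\alpha_0)^j$.

The conditional Kullback-Leibler distance of the block is at most its $\chi^2$ distance, which is

$$\mathsf E\left[\frac{G(\alpha)^2}{\bar L(\alpha x')}\right]\le\|G(\alpha)\|_4^2\,\big\|1/\bar L(\alpha x')\big\|_2\le C(\alpha\sqrt l)^{2j}.$$

We sum over $\lceil T/l\rceil$ blocks by the chain rule. Passing from the complete history to the time-stamps cannot increase the distance. ■

### B. Similar Traffic with Different Shares

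**Theorem 3 (Lower bound)** *Assume the model of Sect. II-A and (2), and let $l\le T$.*

*(a) $e(T,l,\Omega_u)\ge c\,l^{-1/2}(l/T)^{1/(2J)}$.*

*(b) Let $U(\rho^*)<u$ and let $\rho^*$ have exactly $j\ge2$ critical contenders. For every neighborhood $\Omega$ of $\rho^*$ in $\Omega_u$, we have $e(T,l,\Omega)\ge c\,l^{-1/2}(l/T)^{1/(2j)}$, where $c$ also depends on $\rho^*$ and $\Omega$.*

*Proof:* Let $\rho^*\in\Omega_u$ have the critical contenders $1,\dots,j$, where $j\ge2$, and put $\varrho=f(\rho^*)$. Let $a$ be $1+\mu$ plus the number of contenders with $\rho_i^*>\varrho$. For fixed $x$ and small $\alpha>0$, (1) gives

$$f(\rho(\alpha x))=\varrho\,(1+\alpha y(x)),\quad\text{where}\quad a\,y(x)+\sum_{i\le j}\min(x_i,y(x))=0 .$$

Choose distinct negative numbers $x_2,\dots,x_j$. Put $y=-\sum_{i\ge2}x_i/(a+1)>0$, and choose $x_1$ with

$$y<x_1<\frac{a+1}{a}\,y. \tag{3}$$

Then $y(x)=y$.

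Let $x'$ consist of the roots of $\prod_i(z-x_i)-\eta$ for a small fixed $\eta\ne0$. These roots are real and close to the $x_i$, and $x_1'\ne x_1$. Only the constant coefficient has changed. By Newton's identities, $p_k(x')=p_k(x)$ for $k<j$. In particular the sums agree, so

$$y(x')-y(x)=\frac{x_1'-x_1}{a+1}\ne0 .$$

After a common rescaling, $x,x'\in[-1,1]^j$.

In case (b), both $\rho(\alpha x)$ and $\rho(\alpha x')$ lie in $\Omega$ for small $\alpha$. In case (a) with $J\ge2$, take $\rho^*=\rho^\circ$ from Lemma 1, so that $j=J$ and $a=1+\mu$. By (3),

$$U(\rho(\alpha x))-U(\rho^\circ)=\alpha\varrho\,\big(ax_1-(a+1)y\big)<0 .$$

The same holds for $x'$ if $\eta$ is small. Thus both vectors lie in $\Omega_u$, even if $u$ equals a threshold.

In case (a) with $J=1$, take $j=1$, $\rho^*=(u/4,0,\dots,0)$, $x=1$, and $x'=0$. For small $\alpha$ both vectors lie in $\Omega_u$, and their shares are given by $f=(1-\rho_1)/(1+\mu)$.

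In all cases the two shares differ by a positive constant times $\alpha$. Set $\alpha=c\,l^{-1/2}(l/T)^{1/(2j)}$ with $c$ small. By Lemma 3 and Pinsker's inequality, the two observation laws have total variation distance below $1-2\varepsilon$. Suppose an estimate were accurate to less than half the difference of the shares, with probability at least $1-\varepsilon$ under both laws. It would define an event with probability at least $1-\varepsilon$ under one law and at most $\varepsilon$ under the other, a contradiction. ■

The proof is unchanged if the station also senses all busy periods of the medium, because these do not reveal labels. It does not apply to a station that decodes the contenders' addresses.

## V. THE OPTIMAL RATE FROM PASSIVE MEASUREMENTS

In this section the tagged arrivals are an arbitrary fixed $(l,r)$-regulated sequence. A *burst* is a group of at least three packets that arrive together. Let $d_1,d_2,d_3$ be the departure times of its first three packets, and put

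$$X=d_2-d_1-1,\qquad Y=d_3-d_2-1 .$$

Let $B$ be the unobserved set of contenders that have a waiting packet at $d_1$.

### A. Gaps without Inter-Transmissions

If $X,Y<1$, no contender has transmitted between the three packets. On this event the queues do not interact, and the law of the gaps is explicit.

**Lemma 4 (Gap density)** *Given $\mathcal F_{d_1}$, the law of $(X,Y)$ restricted to $[0,1)^2$ has density*

$$\lambda^2e^{-\lambda(1+|B|)(x+y)}\prod_{i\notin B}\frac{\lambda}{\lambda-\rho_i}\Big[e^{-\rho_i}e^{-\rho_ix-\rho_iy}+(1-e^{-\rho_i})e^{-\rho_ix-\lambda y}-\mu\rho_ie^{-\lambda x-\lambda y}\Big]. \tag{4}$$

*Proof:* The next two tagged countdowns have density $\lambda^2e^{-\lambda(x+y)}$. Given their values, every contender must stay silent along a fixed schedule: idle for time $x$, busy for time $1$, idle for time $y$. These events are independent across contenders. For $i\in B$ the probability is $e^{-\lambda(x+y)}$.

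An empty contender needs an arrival and then a tick before it transmits. It stays silent during an idle period of length $x$ with probability

$$\phi_i(x)=\frac{\lambda e^{-\rho_ix}-\rho_ie^{-\lambda x}}{\lambda-\rho_i}.$$

At the end of the busy period it has received nothing with probability $e^{-\rho_i(x+1)}$. It has been silent and holds a packet with probability $\phi_i(x)-e^{-\rho_i(x+1)}$. Its factor is therefore

$$e^{-\rho_i(x+1)}\phi_i(y)+\big(\phi_i(x)-e^{-\rho_i(x+1)}\big)e^{-\lambda y},$$

which expands to the factor in (4). ■

Multiplying out, we write (4) as $\int e^{-\xi x-\zeta y}\,\nu_{\rho,B}(d\xi,d\zeta)$. The signed measure $\nu_{\rho,B}$ is supported on $\Sigma(\rho)^2$, where

$$\Sigma(\rho)=\Big\{\lambda(1+|I|)+\sum_{i\notin I}\rho_i:\ I\subseteq\{1,\dots,m\}\Big\}.$$

The next lemma extracts the power sums of the rates with test functions that do not depend on $\rho$. We use the convention $p_0=1$.

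**Lemma 5 (Power sums)** *There are smooth functions $\psi_0,\dots,\psi_m$ on $\mathbb R^2$ and a function $w\ge e^{-1}$ on $\Omega_u$ such that, for all $\rho\in\Omega_u$ and all $B$,*

$$\int\psi_k\,d\nu_{\rho,B}=\mathbf 1\{B=\emptyset\}\,w(\rho)\,p_k(\rho).$$

*Proof:* The exponents with $|I|=i$ lie in the band $E_i=[(i+1)\lambda,(i+1)\lambda+u]$. Since $u<1\le\lambda$, the bands are disjoint.

An atom has $\xi\in E_0$ only if $B=\emptyset$ and the third term in (4) is never selected. Then $\xi=\lambda+p_1(\rho)$. Selecting the first term in every factor gives the only atom in $E_0\times E_0$. Its weight is

$$w(\rho)=\lambda^2\prod_i\frac{\lambda e^{-\rho_i}}{\lambda-\rho_i}\ge e^{-1}.$$

The atoms in $E_0\times E_1$ arise by selecting the second term for exactly one contender $i$. Such an atom has weight $w(\rho)(e^{\rho_i}-1)$ and satisfies $\xi-\zeta+\lambda=\rho_i$.

Let $\psi_0=1$ on $E_0\times E_0$. For $k\ge1$, let $\psi_k=z^k/(e^z-1)$ on $E_0\times E_1$, where $z=\xi-\zeta+\lambda$. The singularity at $z=0$ is removable. Extend each function smoothly so that it vanishes on all other products of bands. ■

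A finite histogram suffices to control these integrals. Put $N=2^{m+1}$ and divide $[0,1)^2$ into $N\times N$ equal squares. Let $h(\nu)$ be the array of integrals of $\int e^{-\xi x-\zeta y}d\nu$ over these squares.

**Lemma 6 (Histogram)** *Let $\psi$ be smooth. Let $\nu$ be a signed measure on $\Sigma^2$, where $\Sigma\subset[\lambda,(m+2)\lambda]$ has at most $N$ points. Then $|\int\psi\,d\nu|\le C_\psi\|h(\nu)\|_\infty$, where $C_\psi$ does not depend on $\Sigma$ or $\nu$.*

*Proof:* Put $\chi(\xi)=(1-e^{-\xi/N})/\xi$, $s=e^{-\xi/N}$, and $t=e^{-\zeta/N}$. The entries of $h(\nu)$ are

$$\int s^at^b\,\chi(\xi)\chi(\zeta)\,d\nu,\qquad 0\le a,b<N .$$

Regard $\psi/(\chi(\xi)\chi(\zeta))$ as a smooth function of $(s,t)$ on a fixed rectangle. Interpolate it on the image of $\Sigma^2$ by a polynomial of degree below $N$ in each variable. In Newton's form the coefficients are divided differences. They are bounded by derivatives of the function, however close the nodes are. The monomial coefficients are then bounded too. Thus $\int\psi\,d\nu$ is a combination of the entries of $h(\nu)$ with bounded coefficients. ■

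### B. From Power Sums to the Share

We use Ostrowski's theorem [13]: if two monic polynomials of degree $j$ have bounded coefficients that differ by at most $\Delta$, their roots can be matched to within $O(\Delta^{1/j})$.

**Lemma 7 (Stability)** *Let $\rho^*\in\Omega_u$ have at most $j$ critical contenders, where $j\ge1$. There are a neighborhood $\Omega$ of $\rho^*$ in $\Omega_u$ and a constant $C$, both depending on $\rho^*$, such that*

$$|f(\rho)-f(\rho')|\le C\Delta^{1/j},\qquad\Delta=\max_{1\le k\le m}|p_k(\rho)-p_k(\rho')|,$$

*for all $\rho\in\Omega$ and $\rho'\in\Omega_u$. With $j=J$ the inequality holds for all $\rho,\rho'\in\Omega_u$.*

*Proof:* The left side of (1) has slope at least one in $f$. With $f=f(\rho)$ this gives

$$|f(\rho)-f(\rho')|\le\Big|\sum_i\min(\rho_i,f)-\sum_i\min(\rho_i',f)\Big|. \tag{5}$$

In particular, the share is continuous.

We may assume that $\Delta$ is small. By Newton's identities, the coefficients of $P(z)=\prod_i(z-\rho_i)$ and of its counterpart for $\rho'$ differ by $O(\Delta)$. Draw disjoint closed discs around the distinct entries of $\rho^*$. Choose them so small that a disc contains $f(\rho^*)$ only if that is its center.

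For small $\Omega$ and $\Delta$, both $\rho$ and a reordering of $\rho'$ are close to $\rho^*$. Both polynomials then have the same number of roots in each disc and are bounded away from zero on its boundary. Moreover, $f$ lies outside every disc not centered at $f(\rho^*)$. The integrals $\frac1{2\pi\mathrm i}\oint z^kP'(z)/P(z)\,dz$ show that the power sums within each disc differ by $O(\Delta)$ for $k\le m$.

A disc not centered at $f(\rho^*)$ contributes to each sum in (5) either its first power sum or $f$ times its number of roots. Its contribution to the difference is $O(\Delta)$. The disc centered at $f(\rho^*)$, if there is one, contains at most $j$ roots. By Newton's identities and Ostrowski's theorem they can be matched to within $O(\Delta^{1/j})$. This proves the local claim. The global claim follows from Lemma 1 and compactness. ■

### C. The Estimator

Given $n$ bursts, let $\hat h$ record the fraction of all bursts whose $(X,Y)$ falls in each square. Choose $\hat\rho\in\Omega_u$ and a probability vector $(\hat\pi_B)$ that minimize

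$$\Big\|\hat h-\sum_B\hat\pi_B\,h(\nu_{\hat\rho,B})\Big\|_\infty .$$

The estimate is $\hat f=f(\hat\rho)$. Like the method in [1], it needs no synchronized clocks.

**Theorem 4 (Passive estimation)** *Assume the model of Sect. II-A and (2). Let the tagged arrivals be a fixed $(l,r)$-regulated sequence with at least $n$ bursts. For every $\rho\in\Omega_u$, with probability at least $1-\varepsilon$,*

$$|\hat f-f(\rho)|\le Cn^{-1/(2J)},$$

*where $C$ also depends on $l$. In the neighborhoods of Lemma 7 the same estimator has error at most $Cn^{-1/(2j)}$ with this probability, where $C$ also depends on $\rho^*$.*

*Proof:* Constants may depend on $l$. Let $\pi$ be the empirical distribution of the sets $B$ over the $n$ bursts.

By FIFO, the gaps of one burst are determined before the time $d_1$ of the next. By Lemma 4, $\hat h-\sum_B\pi_Bh(\nu_{\rho,B})$ is therefore an average of $n$ bounded martingale differences. Its norm is at most $Cn^{-1/2}$ with probability at least $1-\varepsilon/2$. The pair $(\rho,\pi)$ is a candidate in the minimization. On this event, the measure

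$$\nu=\sum_B\pi_B\nu_{\rho,B}-\sum_B\hat\pi_B\nu_{\hat\rho,B}$$

thus satisfies $\|h(\nu)\|_\infty\le Cn^{-1/2}$. The set $\Sigma(\rho)\cup\Sigma(\hat\rho)$ has at most $N$ points, so Lemmas 5 and 6 give

$$\big|\pi_\emptyset w(\rho)p_k(\rho)-\hat\pi_\emptyset w(\hat\rho)p_k(\hat\rho)\big|\le Cn^{-1/2},\qquad0\le k\le m .$$

Using the case $k=0$ and $p_k(\hat\rho)\le1$, we conclude that

$$\pi_\emptyset\,|p_k(\rho)-p_k(\hat\rho)|\le Cn^{-1/2}. \tag{6}$$

It remains to bound $\pi_\emptyset$ from below. By Lemma 2(a) there is an integer $W_1$ with $\mathsf P[W(t)>W_1]\le\varepsilon/8$ for all $t$. Put $t_1=W_1+2$. Suppose $W\le W_1$ just after a burst arrives. With conditional probability at least some $q_1>0$, the following events all occur:

- No contender receives a packet for time $t_1$.
- In the next unit of idle time the tagged clock does not tick, and every other clock ticks at least $W_1$ times.
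- In the following unit of idle time the tagged clock ticks at least $W_1$ times.

In that case the burst is *good*, meaning that $d_1$ occurs within time $t_1$ and $B=\emptyset$.

Because the source is regulated, we can select $n'\ge n/(l+t_1)$ bursts that are spaced at least $t_1$ apart. By Markov's inequality, with probability at least $1-\varepsilon/4$ at least half of them find $W\le W_1$. Whether a selected burst is good is determined by the time the next one arrives. We apply Chebyshev's inequality to the resulting martingale, allowing failure probability $\varepsilon/4$. It follows that at least $q_1n'/2-C\sqrt{n'}$ bursts are good with probability at least $1-\varepsilon/2$.

For large $n$ this gives $\pi_\emptyset\ge c$, and (6) and Lemma 7 prove both claims. Small $n$ is covered by enlarging $C$. ■

*Proof of Theorem 1:* Only the bound $CT^{-1/(2J)}$ remains, and we may assume that $T$ is large. Send three packets every $3/r$ time units. This source is $(3,r)$-regulated, hence admissible for every $l\ge3$. Apply Th. 4 with violation probability $\varepsilon/2$ to the bursts that arrive by $T/2$. If one of them has not departed by $T$, then FIFO implies $W(T)\ge rT/2-3$. By Lemma 2(a) this has probability $O(1/T)$. ■

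The same argument and Th. 3(b) give the local rate.

**Corollary 2 (Local rate)** *Assume Th. 3(b) and fix $l\ge3$. On every sufficiently small neighborhood of $\rho^*$ the minimax error is $\Theta(T^{-1/(2j)})$.*

Two comparisons with [1] are instructive. First, (6) with $k=1$ recovers the unused airtime $1-\sum_i\rho_i$ at rate $n^{-1/2}$ for every $u<1$. For $J\ge2$ the fair share is thus strictly harder to learn passively than the unused airtime.

Second, averaging gaps does not remove their bias. Let $j\ge1$ contenders be critical and let the others have rate zero. During one tagged countdown the critical clocks tick $j$ times on average. A gap within a burst therefore has mean $1+\mu+j=1/f$, minus the mean number of these ticks that are lost. The proof of Th. 4 shows that $\mathsf P[B=\emptyset]\ge q_1/2$ for every burst. On that event a tick is lost with probability bounded away from zero. For fixed $l$, every average of gaps with deterministic nonnegative weights has a bias that does not vanish as $n$ grows.

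## VI. CONCLUSIONS

We determined the minimax rate for estimating the fair share from regulated traffic with bounded bursts, in the collision-free exponential model of the DCF with Poisson contenders. The exponent is set by the number of contenders that can send at the fair share, and it changes at the loads $(j+\mu)/(j+1+\mu)$ for $2\le j\le m$. Adaptive probing cannot improve it, and three time-stamps per burst attain it.

We did not optimize the constants, and the estimator relies on exact knowledge of the access model. For $J\ge2$ the bounds of Th. 1 agree when $l$ is bounded or of order $T$. Whether the lower bound is attained for intermediate bucket sizes remains open.

## APPENDIX

### A. Proof of Lemma 2

*Proof:* We use an exponential drift argument in the style of [14]. Let $Q_i$ be the number of packets waiting at station $i$, and define

$$R=\Big(W^2+\mu\sum_{i=0}^mQ_i^2\Big)^{1/2},\qquad\kappa=\sqrt{1+\mu}.$$

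Then $W\le R\le\kappa W$. Each arrival or tick changes $R$ by at most $\kappa$.

Let $A_0[s,t]$ count the tagged arrivals in $[s,t]$. The token level

$$H(t)=\inf_{0\le s\le t}\{l+r(t-s)-A_0[s,t]\}$$

lies in $[0,l]$. It drops by one at each tagged arrival and otherwise grows at rate at most $r$. Hence $\Lambda=R+\kappa H$ does not increase at tagged arrivals, and we may ignore them when bounding its drift from above.

Arrivals at the contenders contribute

$$\sum_{i\ge1}\rho_i\big(2W+1+\mu(2Q_i+1)\big)\le2uW+2$$

to the drift of $R^2$. A busy medium contributes $-2W$. If the medium is idle, then $W=\sum_iQ_i$, and a tick leaves $W$ unchanged. Ticks then contribute

$$\lambda\mu\sum_{i:Q_i>0}(1-2Q_i)\le-2W+m+1 .$$

By concavity of the square root, the drift of $\Lambda$ for $R>0$ is at most

$$-\frac{1-u}{\kappa}+\kappa r+\frac{m+3}{2R}.$$

By (2), this is below a negative constant when $R$ exceeds some integer $R_0\ge1$.

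The Poisson jumps have bounded sizes and rates, and $\Lambda\le R_0+\kappa l$ when $R\le R_0$. For sufficiently small constants $\beta,\gamma>0$, the drift of $e^{\beta\Lambda}$ is therefore at most

$$-\gamma e^{\beta\Lambda}+e^{Cl}\,\mathbf 1\{R\le R_0\}. \tag{7}$$

Dynkin's formula gives, for every finite stopping time $\sigma$ and every $s\ge0$,

$$\mathsf E\big[e^{\beta\Lambda(\sigma+s)}\mid\mathcal F_\sigma\big]\le e^{\beta\Lambda(\sigma)}+e^{Cl}. \tag{8}$$

Since $\Lambda(0)\le\kappa l$, Jensen's inequality proves (a).

For (b), put $t_0=R_0+1$ and $c_1=R_0+t_0+1$. Let $\sigma_0=\tau$, and let $\sigma_1$ be the first time at or after $\tau+l$ with $R\le R_0$. For $k\ge1$, let $\sigma_{k+1}$ be the first time at or after $\sigma_k+t_0$ with $R\le R_0$. We have $\Lambda(\sigma_k)\le Cl$ for all $k$. By (7), $e^{\beta\Lambda(t)+\gamma t}$ is a supermartingale as long as $R>R_0$. Together with (8) this yields

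$$\mathsf E\big[e^{\gamma(\sigma_{k+1}-\sigma_k)}\mid\mathcal F_{\sigma_k}\big]\le e^{Cl}.$$

By Jensen's inequality and iteration, for $0<\eta\le1$,

$$\mathsf E\big[e^{\eta\gamma(\sigma_k-\tau)/l}\mid\mathcal F_\tau\big]\le e^{C\eta k}.$$

For $k\ge1$ consider the following event after $\sigma_k$. No contender receives a packet for time $t_0$. In the next unit of idle time the tagged clock does not tick, while every other clock ticks at least $R_0$ times. This event has conditional probability at least a constant $q_0>0$. On it, no contender has a waiting packet at $\sigma_k+t_0$, and $W\le R_0+l+rt_0\le c_1l$. Thus $\sigma_k+t_0$ is clean.

Let $K$ be the first $k\ge1$ for which $\sigma_k+t_0$ is clean. Then $\mathsf P[K\ge k\mid\mathcal F_\tau]\le(1-q_0)^{k-1}$ and $\tau+S\le\sigma_{K+1}$. By the Cauchy-Schwarz inequality,

$$\mathsf E\big[e^{\eta\gamma S/(2l)}\mid\mathcal F_\tau\big]\le\sum_{k\ge1}(1-q_0)^{(k-1)/2}e^{C\eta(k+1)/2}.$$

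The series converges for a sufficiently small constant $\eta$. The argument used only the state at $\tau$ and the rates after $\tau$. ■
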